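# Linear convergence with row-stochastic matrices: A short proof by bounding the steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the algorithm of Xi, Mai, Xin, Abed, and Khan, which minimizes a sum of smooth, strongly-convex functions over a *directed* graph using only row-stochastic weights. Existing proofs of its linear convergence propagate three coupled errors in two norms, locate the spectrum of the resulting matrix, and then remove a time-varying perturbation by a separate argument. We instead solve the linear part of the algorithm in closed form and show that one scalar sequence, a weighted running maximum of the step lengths, is eventually constant. The proof uses only the Euclidean norm and three geometric series. It covers the entire step-size interval and the rate of the original theorem, and on some graphs it gives an exponentially longer interval.

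## I. Introduction

In distributed optimization, $n$ agents seek the minimizer of $\sum_{i=1}^n f_i$, where $f_i:\mathbb R^p\to\mathbb R$ is private to agent $i$ and messages travel only along the edges of a graph. Distributed gradient descent, [2], needs a vanishing step-size to reach the exact minimizer. Gradient tracking, [3]–[6], admits a constant step-size and converges linearly on smooth, strongly-convex problems. Over directed graphs, most tracking methods, e.g., [6]–[8], use column-stochastic weights, so each agent must know its out-degree. Xi, Mai, Xin, Abed, and Khan, [1], removed this requirement by combining tracking with the eigenvector estimate of [9]. Their main theorem gives linear convergence, with an explicit step-size interval and rate, using row-stochastic weights alone.

We next review how such results are proved. Following [5], Ref. [1] bounds the consensus error, the optimality gap, and the tracking error in terms of one another, using a norm adapted to the weights. This yields a three-dimensional inequality, $\mathbf t_{k+1}\le G\mathbf t_k+H_k\mathbf s_k$. An eigenvalue perturbation argument shows that $G$ is stable, and a bootstrap through a lemma of Polyak handles $H_k\mathbf s_k$. The later analysis of FROST, [10], which allows unequal step-sizes, retains the adapted norm, the three coupled inequalities, and the perturbation. To our knowledge, these are the simplest existing proofs for this algorithm.

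Other techniques have been developed for related algorithms. Ref. [6] applies a small-gain theorem to a cycle of sequences, for doubly- and column-stochastic weights. Refs. [11], [12] unroll the linear part of the recursion over many iterations. In particular, [12] bounds the disagreement in a row-stochastic variant by sums of gradient differences, and obtains sublinear rates for nonconvex stochastic problems. The exact rates in [13] rely on an orthogonal diagonalization of the weight matrix, which is unavailable here.

In this paper, we give a short proof of the theorem of [1] at full strength. Let $M_k\ge1$ be the smallest constant such that the $j$th step of the algorithm has length at most $M_k\mu^j$ for all $j<k$. We show that, for large $k$, the next step obeys the same bound, so $M_k$ stops growing. The simplifying device is to divide every quantity by $M_k\mu^k$ and take the upper limit. The initial conditions and the error of the eigenvector estimate then contribute exactly zero, even before the iterates are known to be bounded. What remains is a chain of four estimates, each using only its predecessors. It needs no adapted norm, matrix recursion, perturbation matrices, or bootstrap.

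Several ingredients are borrowed. Exponentially weighted running maxima come from [6], and our argument is of small-gain type. Unrolling appears in [11], [12]. The inexact gradient step in our Step 3 and the splitting in our Step 4 are those of [1], [5]. Our contribution is the normalization above and the short proof it permits. No lemma of these papers is assumed.

Section II recalls the setting. Section III states our theorem and deduces that of [1] from it. Section IV contains the proof, Section V compares the step-size intervals on an example, and Section VI concludes.

**Notation:** Bold letters denote vectors and $n\times p$ arrays, and $\|\cdot\|$ is their Euclidean (Frobenius) norm. For a square matrix $B$, we write $\|B\|_2$ for the spectral norm, $\rho(B)$ for the spectral radius, and $\mathrm{diag}(B)$ for the diagonal part. The all-ones vector is $\mathbf 1_n$. Constants in $O(\cdot)$ do not depend on $k$.

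## II. Problem, Assumptions, and Algorithm

A network of $n\ge2$ agents is to solve

$$\text{P1}:\qquad \min_{\mathbf u\in\mathbb R^p}\ f(\mathbf u)=\sum_{i=1}^n f_i(\mathbf u),$$

under the hypotheses of [1].

**Assumption 1.** The communication digraph is strongly-connected, and each agent knows its own index in $\{1,\dots,n\}$.

**Assumption 2.** Every $f_i$ is $s$-strongly-convex and has an $l$-Lipschitz gradient, where $0<s\le l$.

Let $A=\{a_{ij}\}$ be row-stochastic, with $a_{ij}>0$ exactly when $j=i$ or $j$ can send to $i$. For an array $\mathbf x\in\mathbb R^{n\times p}$, let $\nabla F(\mathbf x)$ be the array whose $i$th row is $\nabla f_i$ evaluated at the $i$th row of $\mathbf x$. Let $\mathbf x^*$ be the array with every row equal to the solution of P1. Then $\nabla F$ is $l$-Lipschitz and $\mathbf 1_n^\top\nabla F(\mathbf x^*)=\mathbf 0$.

In the algorithm of [1], the agents compute $Y_k=A^k$ through $Y_{k+1}=AY_k$, $Y_0=I_n$. The matrix $\widetilde Y_k=\mathrm{diag}(Y_k)$ is invertible because $a_{ii}>0$. With $\mathbf g_k=\widetilde Y_k^{-1}\nabla F(\mathbf x_k)$ and a step-size $\alpha>0$, the updates are

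$$\mathbf x_{k+1}=A\mathbf x_k-\alpha\mathbf z_k,\qquad \mathbf z_{k+1}=A\mathbf z_k+\mathbf g_{k+1}-\mathbf g_k,\tag{1}$$

starting from any $\mathbf x_0\in\mathbb R^{n\times p}$ and $\mathbf z_0=\mathbf g_0$.

## III. Main Results

Since $A$ is irreducible with a positive diagonal, the convergence theorem for finite Markov chains, [14, Theorem 4.9], applies. There is a positive probability vector $\boldsymbol\pi$ with $\boldsymbol\pi^\top A=\boldsymbol\pi^\top$, and there are $T>0$ and $\sigma\in(0,1)$ such that $Y_\infty=\mathbf 1_n\boldsymbol\pi^\top$ satisfies

$$\|A^k-Y_\infty\|_2\le T\sigma^k,\qquad k\ge0.\tag{2}$$

Fix any such pair $(T,\sigma)$, let $\pi_{\min}$ be the least entry of $\boldsymbol\pi$, and set

$$\tau=\|A-I_n\|_2,\qquad \beta=\alpha nl,\qquad \eta=1-\alpha ns,\qquad K=\frac{Tl}{\pi_{\min}}.$$

For $\mu>\max\{\sigma,\eta\}$, define the decreasing function

$$\theta_K(\mu)=\frac{\alpha K}{(\mu-\sigma)^2}\left(\tau+\mu-\sigma+\beta+\frac{\beta^2}{\mu-\eta}\right).$$

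**Theorem 1.** *Suppose that Assumptions 1 and 2 hold and $0<\alpha\le\frac1{nl}$. If $\max\{\sigma,\eta\}<\mu<1$ and $\theta_K(\mu)<1$, then $\|\mathbf x_k-\mathbf x^*\|=O(\mu^k)$.*

The proof is in Section IV. By continuity, a suitable $\mu$ exists whenever $\theta_K(1)<1$. After multiplication by $ns(1-\sigma)^2$, this condition reads

$$Kn^2l(l+s)\,\alpha^2+Kns(\tau+1-\sigma)\,\alpha<ns(1-\sigma)^2.\tag{3}$$

The rest of this section translates Theorem 1 into the constants of [1]. An adapted norm and the matrix $G$ appear only because the original statement is phrased through them. Let $\|\cdot\|_*$ be any norm on $\mathbb R^n$, with constants $\sigma\in(0,1)$ and $c,d>0$ such that, for all $\mathbf v\in\mathbb R^n$,

$$\|A\mathbf v-Y_\infty\mathbf v\|_*\le\sigma\|\mathbf v-Y_\infty\mathbf v\|_*,\qquad \|\mathbf v\|\le c\|\mathbf v\|_*,\qquad\|\mathbf v\|_*\le d\|\mathbf v\|.\tag{4}$$

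Put $\epsilon=\|I_n-Y_\infty\|_2$, $\widetilde y=\sup_k\|\widetilde Y_k^{-1}\|_2$, $K_0=cd\epsilon\widetilde yl$, and $\Delta=K_0ns(\tau+1-\sigma)$. The step-size bound and the matrix of [1] are

$$\overline\alpha=\min\left\{\frac{\sqrt{\Delta^2+4K_0n^3l(l+s)s(1-\sigma)^2}-\Delta}{2K_0n^2l(l+s)},\ \frac1{nl}\right\},$$

$$G=\begin{bmatrix}\sigma&0&\alpha\\ c\beta&\eta&0\\ K_0(\tau+\beta)&K_0\beta/c&\sigma+\alpha K_0\end{bmatrix}.$$

**Theorem 2** (Xi *et al.* [1, Theorem 2]). *Suppose that Assumptions 1 and 2 hold and $\alpha\in(0,\overline\alpha)$. Then $\rho(G)<1$, and for every $\mu>\rho(G)$ there is $M>0$ such that*

$$\|\mathbf x_k-\mathbf x^*\|\le M\mu^k,\qquad\forall k.$$

In [1] the rate is written as $\max\{\gamma_1,\gamma_2\}+\xi$, where $\gamma_1$ is a mixing rate of $A$, $\|G^k\|_2=O(\gamma_2^k)$, and $\xi>0$ is arbitrary. Necessarily $\gamma_2\ge\rho(G)$, so every such rate is covered.

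*Proof.* Iterating the first inequality in Eq. (4) and applying the other two gives Eq. (2) with $T=cd\epsilon$. Letting $k\to\infty$ shows that $\widetilde y\ge1/\pi_{\min}$. Hence $K\le K_0$. Expanding the determinant gives, for $\mu>\max\{\sigma,\eta\}$,

$$\begin{aligned}\det(\mu I_3-G)&=(\mu-\eta)\left[(\mu-\sigma)^2-\alpha K_0(\tau+\mu-\sigma+\beta)\right]-\alpha K_0\beta^2\\&=(\mu-\eta)(\mu-\sigma)^2\big(1-\theta_{K_0}(\mu)\big).\end{aligned}$$

The first entry in $\overline\alpha$ is the positive root of the quadratic in Eq. (3), with $K_0$ in place of $K$. Thus $\theta_{K_0}(\mu)\le\theta_{K_0}(1)<1$ for $\mu\ge1$, and $G$ has no eigenvalue in $[1,\infty)$. The spectral radius of a nonnegative matrix is an eigenvalue and is at least every diagonal entry, [15, Chapter 8]. Therefore $\max\{\sigma,\eta\}\le\rho(G)<1$.

For $\mu\in(\rho(G),1)$ the determinant is positive, so $\theta_K(\mu)\le\theta_{K_0}(\mu)<1$ and Theorem 1 applies. The bound for larger $\mu$ follows. $\square$

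## IV. Proof of Theorem 1

Fix $\alpha$ and $\mu$ as in the theorem, and define the nondecreasing sequence

$$M_0=1,\qquad M_{k+1}=\max\left\{M_k,\ \mu^{-k}\|\mathbf x_{k+1}-\mathbf x_k\|\right\}.$$

For any sequence of arrays or scalars, $\mathbf v_k$, write

$$\langle\mathbf v_k\rangle=\limsup_{k\to\infty}\frac{\|\mathbf v_k\|}{M_k\mu^k}.$$

This quantity obeys the triangle inequality, and it vanishes if $\|\mathbf v_k\|=O(M_k\lambda^k)$ with $0\le\lambda<\mu$. Our goal is to show that $\langle\mathbf x_{k+1}-\mathbf x_k\rangle<1$.

### A. Auxiliary Relations

Lemma 1 is a rule for summing series. Lemma 2 is the textbook contraction of a gradient step, proved here for completeness.

**Lemma 1.** *If $h_j\ge0$, $S=\sum_{j\ge0}h_j\mu^{-j}<\infty$, and $\langle\mathbf v_k\rangle<\infty$, then*

$$\Big\langle\sum_{j=0}^kh_j\|\mathbf v_{k-j}\|\Big\rangle\le S\,\langle\mathbf v_k\rangle.$$

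*Proof.* Take $t>\langle\mathbf v_k\rangle$, and choose $N$ such that $\|\mathbf v_i\|\le tM_i\mu^i$ for $i\ge N$. As $M_i$ is nondecreasing, the terms with $k-j\ge N$ total at most $tSM_k\mu^k$. The others are $h_{k-i}\|\mathbf v_i\|$ with $i<N$, and each is $o(\mu^k)$ because $h_j\mu^{-j}\to0$. $\square$

**Lemma 2.** *The map $\mathbf u\mapsto\mathbf u-\alpha\nabla f(\mathbf u)$ is $\eta$-Lipschitz.*

*Proof.* If $f$ is twice continuously differentiable, its Hessian has eigenvalues in $[ns,nl]$. The Jacobian of the map is then symmetric with eigenvalues in $[0,\eta]$. In general, convolve $f$ with a smooth, compactly supported probability density, which preserves the constants $ns$ and $nl$, and let the support shrink to the origin. $\square$

### B. Proof of Theorem 1

Let $\boldsymbol\delta_0=\mathbf g_0$ and $\boldsymbol\delta_k=\mathbf g_k-\mathbf g_{k-1}$ for $k\ge1$. Induction on Eq. (1) gives

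$$\mathbf z_k=\sum_{j=0}^kA^j\boldsymbol\delta_{k-j},\qquad \mathbf x_k=A^k\mathbf x_0-\alpha\sum_{j=1}^kjA^{j-1}\boldsymbol\delta_{k-j}.\tag{5}$$

**Step 1:** Bounding $\langle\boldsymbol\delta_k\rangle$.

Summing the steps gives $\|\mathbf x_k-\mathbf x_0\|\le M_k/(1-\mu)$, so $\|\nabla F(\mathbf x_k)\|=O(M_k)$. With $\widetilde Y_\infty=\mathrm{diag}(Y_\infty)$, Eq. (2) and $\pi_{\min}>0$ give $\|\widetilde Y_k^{-1}-\widetilde Y_\infty^{-1}\|_2=O(\sigma^k)$. Hence

$$\mathbf g_k=\widetilde Y_\infty^{-1}\nabla F(\mathbf x_k)+O(M_k\sigma^k).\tag{6}$$

Subtracting Eq. (6) at consecutive times and using $\|\mathbf x_k-\mathbf x_{k-1}\|\le M_k\mu^{k-1}$, we obtain

$$\langle\boldsymbol\delta_k\rangle\le\frac{l}{\mu\,\pi_{\min}}.$$

**Step 2:** Bounding the disagreement.

Multiply Eq. (5) by $Q=I_n-Y_\infty$, noting that $\|QA^j\|_2=\|A^j-Y_\infty\|_2\le T\sigma^j$. Since

$$\sum_{j\ge0}\sigma^j\mu^{-j}=\frac{\mu}{\mu-\sigma},\qquad\sum_{j\ge1}j\sigma^{j-1}\mu^{-j}=\frac{\mu}{(\mu-\sigma)^2},$$

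Lemma 1 and Step 1 give, with $b=\alpha K/(\mu-\sigma)^2$,

$$\alpha\langle Q\mathbf z_k\rangle\le(\mu-\sigma)\,b,\qquad\langle Q\mathbf x_k\rangle\le b.\tag{7}$$

**Step 3:** Bounding $\langle\mathbf x_k-\mathbf x^*\rangle$.

Because $Y_\infty A=Y_\infty$, the first sum in Eq. (5) telescopes to give $Y_\infty\mathbf z_k=Y_\infty\mathbf g_k$. Since $Y_\infty\widetilde Y_\infty^{-1}=\mathbf 1_n\mathbf 1_n^\top$, Eq. (6) yields

$$Y_\infty\mathbf z_k=\mathbf 1_n\mathbf 1_n^\top\nabla F(\mathbf x_k)+O(M_k\sigma^k).\tag{8}$$

The array $\widehat{\mathbf x}_k=Y_\infty\mathbf x_k$ has identical rows and satisfies $\widehat{\mathbf x}_{k+1}=\widehat{\mathbf x}_k-\alpha Y_\infty\mathbf z_k$. Each row of $\widehat{\mathbf x}_k-\alpha\mathbf 1_n\mathbf 1_n^\top\nabla F(\widehat{\mathbf x}_k)$ is an exact gradient step on $f$. By Lemma 2, Eq. (8), and $\|\mathbf 1_n\mathbf 1_n^\top\|_2=n$,

$$\|\widehat{\mathbf x}_{k+1}-\mathbf x^*\|\le\eta\|\widehat{\mathbf x}_k-\mathbf x^*\|+v_k,\qquad v_k=\beta\|Q\mathbf x_k\|+CM_k\sigma^k,$$

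for some constant $C\ge0$. It follows that

$$\|\widehat{\mathbf x}_k-\mathbf x^*\|\le\eta^k\|\widehat{\mathbf x}_0-\mathbf x^*\|+\sum_{j=1}^k\eta^{j-1}v_{k-j}.$$

Here $\langle v_k\rangle\le\beta b$ by Eq. (7), and Lemma 1 applies with $S=1/(\mu-\eta)$. As $\mathbf x_k=Q\mathbf x_k+\widehat{\mathbf x}_k$, we get

$$\langle\mathbf x_k-\mathbf x^*\rangle\le\Big(1+\frac{\beta}{\mu-\eta}\Big)b.\tag{9}$$

**Step 4:** Bounding the next step.

Using Eqs. (1) and (8), $(A-I_n)Y_\infty=0$, and $\mathbf 1_n^\top\nabla F(\mathbf x^*)=\mathbf 0$, we write

$$\mathbf x_{k+1}-\mathbf x_k=(A-I_n)Q\mathbf x_k-\alpha Q\mathbf z_k-\alpha\mathbf 1_n\mathbf 1_n^\top\big(\nabla F(\mathbf x_k)-\nabla F(\mathbf x^*)\big)+O(M_k\sigma^k).$$

By Eqs. (7) and (9),

$$\langle\mathbf x_{k+1}-\mathbf x_k\rangle\le\tau b+(\mu-\sigma)b+\beta\Big(1+\frac\beta{\mu-\eta}\Big)b=\theta_K(\mu)<1.$$

Thus, for all large $k$, we have $\|\mathbf x_{k+1}-\mathbf x_k\|\le M_k\mu^k$, that is, $M_{k+1}=M_k$. The sequence $M_k$ is therefore bounded, and Eq. (9) gives $\|\mathbf x_k-\mathbf x^*\|=O(\mu^k)$. $\blacksquare$

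## V. Numerical Example

Theorem 1 involves only the limit of $\|\widetilde Y_k^{-1}\|_2$, whereas $\overline\alpha$ involves its supremum. To see the difference, take the directed cycle on $n\ge3$ nodes, with weight $\frac12$ on each edge and self-loop.

The matrix $A$ is circulant, hence normal, and Eq. (2) holds with $T=1$ and $\sigma=\cos(\pi/n)$. Also $\tau\le1$ and $K=nl$. For $\beta\le1$ we have $\theta_K(1)\le\beta(3+l/s)/(1-\sigma)^2$, so Theorem 1 gives linear convergence whenever

$$0<\alpha<\frac{\big(1-\cos(\pi/n)\big)^2}{(3+l/s)\,nl}.$$

For fixed $l$ and $s$, this bound is of order $n^{-5}$.

On the other hand, the diagonal entries of $A^{n-1}$ equal $2^{1-n}$, so $\widetilde y\ge2^{n-1}$. Since $\epsilon=1$, $cd\ge1$, and $\theta_{K_0}(1)\ge\alpha K_0$, we have $\overline\alpha\le1/K_0\le2^{1-n}/l$ for every choice of the norm in Eq. (4).

With $n=100$ and $l/s=10$, Theorem 1 admits all positive step-sizes up to $1.8\times10^{-10}/l$, while $\overline\alpha<1.6\times10^{-30}/l$. Small diagonal entries in early iterations may still enlarge the constant $M$, which we, like [1], leave unspecified.

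## VI. Conclusions

We gave a short proof that the row-stochastic algorithm of [1] converges linearly, in every dimension $p$, over the full step-size interval and at the rate stated there. Measuring all quantities against a running maximum of the step lengths removes the initial conditions and the eigenvector estimation error at once, and reduces convergence to the scalar inequality $\theta_K(\mu)<1$. The same argument replaces $\widetilde y$ by $1/\pi_{\min}$ in the step-size bound.

## References

[1] C. Xi, V. S. Mai, R. Xin, E. H. Abed, and U. A. Khan, "Linear convergence in optimization over directed graphs with row-stochastic matrices," *IEEE Trans. Autom. Control*, 2018. arXiv:1611.06160.

[2] A. Nedić and A. Ozdaglar, "Distributed subgradient methods for multi-agent optimization," *IEEE Trans. Autom. Control*, 2009.

[3] J. Xu, S. Zhu, Y. C. Soh, and L. Xie, "Augmented distributed gradient methods for multi-agent optimization under uncoordinated constant stepsizes," in *Proc. IEEE Conf. Decision and Control*, 2015.

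[4] P. Di Lorenzo and G. Scutari, "NEXT: In-network nonconvex optimization," *IEEE Trans. Signal Inf. Process. Netw.*, 2016.

[5] G. Qu and N. Li, "Harnessing smoothness to accelerate distributed optimization," *IEEE Trans. Control Netw. Syst.*, 2018.

[6] A. Nedić, A. Olshevsky, and W. Shi, "Achieving geometric convergence for distributed optimization over time-varying graphs," *SIAM J. Optim.*, 2017. arXiv:1607.03218.

[7] R. Xin and U. A. Khan, "A linear algorithm for optimization over directed graphs with geometric convergence," arXiv:1803.02503, 2018.

[8] S. Pu, W. Shi, J. Xu, and A. Nedić, "Push-pull gradient methods for distributed optimization in networks," arXiv:1810.06653, 2018.

[9] V. S. Mai and E. H. Abed, "Distributed optimization over weighted directed graphs using row stochastic matrix," in *Proc. American Control Conf.*, 2016.

[10] R. Xin, C. Xi, and U. A. Khan, "FROST – Fast row-stochastic optimization with uncoordinated step-sizes," arXiv:1803.09169, 2018.

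[11] A. Koloskova, T. Lin, and S. U. Stich, "An improved analysis of gradient tracking for decentralized machine learning," in *Proc. NeurIPS*, 2021. arXiv:2202.03836.

[12] L. Liang, X. Chen, G. Luo, and K. Yuan, "Achieving linear speedup and near-optimal complexity for decentralized optimization over row-stochastic networks," in *Proc. ICML*, 2025. arXiv:2506.04600.

[13] Q. Tian, L. Chai, and J. Xu, "Exact worst-case convergence rates of distributed gradient tracking methods," arXiv:2607.23601, 2026.

[14] D. A. Levin, Y. Peres, and E. L. Wilmer, *Markov Chains and Mixing Times*. American Mathematical Society, 2009.

[15] R. A. Horn and C. R. Johnson, *Matrix Analysis*, 2nd ed. Cambridge University Press, 2013.
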